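# The resolution of the kernel matrix distance in $k$-sample testing with a fixed normal kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markatou and Saraceno compare $k$ distributions through a $k\times k$ kernel matrix distance and propose two linear functions of it as test statistics. We determine how much better any function of this matrix can do when the bandwidth of the normal kernel is fixed. We consider $k$ samples of size $n$, with $2\le k\le n^3$, and a fixed number of permutations. The densities are defined on a $d$-dimensional cube, are bounded above and away from zero, and have Sobolev smoothness $s>d$. Let $\ell_n=\log n/\log\log n$. The two proposed tests have $L_2$ separation rate $\ell_n^{-s}$, while the best test based on the matrix distance has rate
$$(k^{1/d}+\ell_n)^{-s}+(n^2k)^{-s/(4s+d)}.$$
This rate is attained by combining the trace with two log-determinants. It equals the unrestricted minimax rate if and only if $k\gtrsim n^{d/(2s)}$. The lower bound covers all measurable functions of the exact matrix and its permutation replicates.

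**Keywords:** Determinant statistic, $k$-sample test, Matrix distance, Minimax separation, Total variation.

---

Kernel goodness-of-fit tests are often compared through their separation rates, that is, the smallest departures from the null hypothesis that they detect uniformly over a class of smooth densities. This theory is well developed for one and two samples. Less is known when there are many samples.

Ingster (1987) obtained the optimal one-sample rates. Li and Yuan (2024) and Schrab et al. (2023) showed that the maximum mean discrepancy (MMD) of Gretton et al. (2012) is rate optimal when its bandwidth shrinks suitably. Balasubramanian et al. (2021) and Hagrass et al. (2024) showed that a fixed kernel is suboptimal, and corrected this by spectral regularization. For a growing number of samples, Zhan and Hart (2014) studied a univariate test. Kim (2021) proved optimality of the largest pairwise MMD against sparse alternatives separated in MMD, and left separation in $L_2$ for future work.

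Markatou and Saraceno (2024) collect the comparisons among $k$ samples in a *matrix distance*. They test with its trace and with a sum $T_n$ of pairwise distances. They also remark that its eigenanalysis is informative, and they ask how the tuning parameter $h$ affects power. This leads to our question: if $h$ is not matched to the alternative, what can still be detected from the matrix?

We answer it for equal sample sizes $n$, for $k\le n^3$, and for densities on a cube that are bounded above and below and have smoothness $s>d$. The trace and $T_n$ detect differences only up to polynomial degree of order $\log n/\log\log n$. The eigenvalues of the same matrix reach degree of order $k^{1/d}$, until sampling noise limits every test. No function of the matrix goes beyond the larger of these two degrees. Thus, when $k$ is a power of $n$, a logarithmic rate can be improved to a polynomial one without changing the kernel, and we find the best exponent.

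Section 1 fixes the setting. Section 2 states the results and compares them with earlier work. Section 3 gives the optimal test, and Section 4 discusses limitations. The longer proofs, and the results quoted in them, are in the Appendix.

## 1 The matrix distance

Integrals and densities are taken with respect to the uniform probability measure on $[-1,1]^d$, and $\|\cdot\|$ is the $L_2$ norm. Fix $h>0$ and let
$$K(x,y)=\exp\{-|x-y|^2/(2h^2)\}.$$
We observe independent samples $X_{i1},\dots,X_{in}$ from densities $f_i$, $i=1,\dots,k$, and write $N=nk$. Put
$$G_{ii'}=\frac1{n^2}\sum_{j,j'}K(X_{ij},X_{i'j'}),\qquad \tilde D_{ii'}=G_{ii'}-\bar G_i-\bar G_{i'}+\bar G,$$
where $\bar G_i$ is a row average and $\bar G$ is the overall average. Both matrices are nonnegative definite.

The empirical matrix distance $\hat D$ of Markatou and Saraceno centers the kernel at the pooled sample and has $U$-statistics on its diagonal. Expanding their definition gives
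$$\hat D_{ii'}=\tilde D_{ii'}-\vartheta-1_{\{i=i'\}}\frac{1-G_{ii}}{n-1},\qquad \vartheta=\frac{1-\bar G}{N-1}.\tag{1}$$
Their statistics are $\operatorname{tr}\hat D$ and $T_n=(k-1)\operatorname{tr}\hat D-\sum_{i\ne i'}\hat D_{ii'}$.

Fix a level $\alpha$, a target power $\beta\in(\alpha,1)$ and an integer $B\ge3/\alpha$. Draw $B$ independent uniform permutations of the pooled sample. A superscript $(b)$ refers to the $b$th permuted sample, and $(0)$ to the observed one. The permutation test of a statistic $W$ rejects when
$$p(W)=\frac{1+\#\{b\ge1:W^{(b)}\ge W^{(0)}\}}{B+1}\le\alpha .$$

**Lemma 1.** *The matrix $\hat D$ is a function of $G$, and $\tilde D$ is a function of $\hat D$. The permutation tests of $\operatorname{tr}\hat D$, $T_n$ and $\operatorname{tr}G$ coincide.*

*Proof.* The rows of $\tilde D$ sum to zero and $\operatorname{tr}\tilde D=\operatorname{tr}G-k\bar G$. Hence (1) yields
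$$(n-1)\operatorname{tr}\hat D+n\sum_{i\ne i'}\hat D_{ii'}=-2k(N-1)\vartheta.$$
So $\hat D$ determines $\vartheta$, then the off-diagonal part of $\tilde D$, and then its diagonal. Permutations leave $\bar G$ unchanged, and given $\bar G$ both statistics are increasing affine functions of $\operatorname{tr}G$. ∎

## 2 Separation rates of matrix distance tests

Fix $s>d$ and $R\ge2$. Let $\mathcal F$ be the set of densities with $R^{-1}\le f\le R$ and $\|f-1\|_{H^s}\le R$, where $H^s$ is the Sobolev space on the cube. We test $H_0:f_1=\dots=f_k$ and measure departures by
$$\Delta^2=\frac1k\sum_{i=1}^k\|g_i\|^2,\qquad g_i=f_i-\bar f,\qquad \bar f=\frac1k\sum_{i=1}^k f_i .$$

**Definition 1.** A *matrix distance test* is a measurable, possibly randomized, test that depends only on $G^{(0)},\dots,G^{(B)}$ and the permutations. The *separation* of a test is the infimum of the $\rho$ such that its power is at least $\beta$ whenever $f_1,\dots,f_k\in\mathcal F$ and $\Delta\ge\rho$.

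Let $\rho_{\rm tr}$ be the separation of the permutation test in Lemma 1. Let $\rho_{\rm mat}$ be the infimum of the separations of level-$\alpha$ matrix distance tests, and $\rho_{\rm all}$ the infimum over all level-$\alpha$ tests. Write $\ell_n=\log n/\log\log n$.

**Proposition 1.** *Fix $d,h,R,\alpha,\beta,B$ and $s>d$. For all large $n$, uniformly in $2\le k\le n^3$,*

*(i) $\rho_{\rm tr}\asymp\ell_n^{-s}$;*

*(ii) $\rho_{\rm mat}\asymp(k^{1/d}+\ell_n)^{-s}+(n^2k)^{-s/(4s+d)}$;*

*(iii) $\rho_{\rm all}\asymp(n^2k)^{-s/(4s+d)}$.*

*In particular, $\rho_{\rm mat}\asymp\rho_{\rm all}$ if and only if $k\gtrsim n^{d/(2s)}$.*

*Proof.* See Appendix A.4. ∎

Part (ii) is the main result. Part (iii) uses standard arguments and serves as a benchmark.

**Example 1.** Let $d=1$, $s=2$ and $k\asymp n^a$ with $0<a<3$. The trace and $T_n$ have separation of order $\ell_n^{-2}$. The best matrix distance test has separation of order $n^{-2a}$ for $a\le1/4$, and is minimax optimal for $a\ge1/4$.

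### 2.1 What the matrix cannot detect

The normal kernel is characteristic and $G$ is observed exactly, so arbitrarily small terms in $G$ could in principle be informative. The next result limits what they reveal. It applies to general compressions of the kernel matrix.

**Proposition 2.** *For each $\delta>0$ there is $C=C(d,h,\delta)$ such that the following holds for large $N$. Let $A$ be a nonrandom $N\times q$ matrix with orthonormal columns, whose rows $a_j$ satisfy $q^2\max_j|a_j|^2\le N^{-\delta}$. Let $X_1,\dots,X_N$ be independent with densities $f_j\ge1/2$. Suppose that each $f_j-1$ is orthogonal to all polynomials of degree at most $C(q^{1/d}+\ell_N)$ in each variable. Then the law of*
$$A^\top[K(X_j,X_{j'})]_{j,j'\le N}\,A$$
*is within total variation distance $C/N$ of its law for uniform observations.*

*Proof.* See Appendix A.2. ∎

The $f_j$ need not be smooth or close to uniform. Although the matrix has order $q^2$ entries, matching order $q+\ell_N^d$ moments hides the alternative from it.

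### 2.2 A determinant statistic

For an integer $M\ge2$ let $t_M=M^{C_0M}$, where $C_0=C_0(d,h)$ is the constant in Lemma 2(b) below. Define
$$W_M=\log\det(I+nt_M\tilde D).$$
With a small multiplier in place of $t_M$, this would be approximately a multiple of the trace. With $t_M$, the leading order $M^d$ eigenvalues enter through their logarithms. The rapidly decaying kernel weights then become additive constants, which cancel in the permutation comparison.

**Proposition 3.** *In the setting of Proposition 1, for each $\varepsilon>0$ there are $c_*,C_*>0$ such that the following holds for large $n$. Suppose that $f_1,\dots,f_k\in\mathcal F$ and*
$$\ell_n\le M\le\min\{c_*k^{1/d},(n^2k)^{1/(4s+d)}\},\qquad C_*M^{-s}\le\Delta\le c_*,\qquad M^{2d}(\log M)^d\Delta^2\le c_*^dk .$$
*Then $W_M^{(0)}>\max_{b\ge1}W_M^{(b)}$ with probability at least $1-\varepsilon$.*

*Proof.* See Appendix A.3. ∎

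### 2.3 Related tests in the literature

Determinant statistics go back to Wilks (1932). Onatski et al. (2013) used log-determinants to detect weak spikes in covariance matrices. Santoro and Panaretos (2025) built a regularized likelihood ratio test from kernel means and covariances. Their test, like the spectrally regularized tests, needs kernel covariance operators. The statistic $W_M$ uses only the $k\times k$ matrix, and the variation among the samples supplies the normalization.

For two samples on $\mathbb R^d$, Hagrass and Sriperumbudur (2026) showed that regularization can replace a shrinking bandwidth for kernels of finite smoothness. For the fixed normal kernel with an estimated covariance operator, their guarantee is logarithmic. They do not assume densities bounded below, so the settings differ.

The closest lower bound we know is that of Liu et al. (2018). They determine how many random projections a particular kernel ridge regression statistic needs. Proposition 2 concerns every function of the compressed matrix.

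Several of our tools have known sources. Splitting followed by integration by parts is used by Bally and Caramellino (2016) for central limit theorems in total variation. Our smallest eigenvalue bound follows the small-ball method of Koltchinskii and Mendelson (2015). The lower bound for the trace follows the invariance argument of Mossel et al. (2010). Permuted data are handled by a theorem of Han and Niles-Weed (2024).

## 3 Construction of the optimal test

Fix $\theta\in(d/(2s),1/2)$, and take $c_*$ from Proposition 3 with $\varepsilon=1-\beta$.

**Algorithm 1.**

1. Set $M_0=\lfloor\min\{c_*k^{1/d},(n^2k)^{1/(4s+d)}\}\rfloor$ and $M_1=\lceil M_0^\theta\rceil$.
2. Compute $\hat D$ for the observed sample and for the $B$ permuted samples.
3. Compute the $p$-values of $\operatorname{tr}\hat D$, $W_{M_0}$ and $W_{M_1}$, omitting $W_{M_j}$ if $M_j<\ell_n$.
4. Reject if one of these $p$-values is at most $\alpha/3$.

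By exchangeability, the test has level $\alpha$ for every common distribution. Appendix A.4 shows that it attains the rate in Proposition 1(ii). The determinant $W_{M_0}$ detects the weakest alternatives, $W_{M_1}$ the intermediate ones, and the trace the strongest.

## 4 Discussion and Conclusions

In our setting, a fixed bandwidth causes two different losses. The first comes from reducing the matrix to a linear statistic, and determinants remove it. The second comes from reducing the data to the matrix. No choice of statistic removes that loss, and it disappears exactly when $k\gtrsim n^{d/(2s)}$.

These are statements about rates in exact arithmetic. Algorithm 1 uses $s$ and $R$, its constants are not optimized, and it reads eigenvalues as small as $1/(nt_M)$. It therefore calls for extended numerical precision, and we make no claim about its behavior in small samples. We have not determined the rate for $s\le d$, for unequal sample sizes or for unbounded support.

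## A Proofs

Constants $c,C>0$ depend only on the fixed parameters and may change from line to line. For vectors and matrices, $|\cdot|$ is the Euclidean or Frobenius norm. The quoted results (Q1)–(Q5) are stated in A.5.

### A.1 Polynomial approximation of the kernel

Let $\mathcal P_L$ be the space of polynomials of degree at most $L\ge2$ in each variable, and $\Pi_L$ the orthogonal projection onto it. Let $P_\nu$ be the orthonormal tensor Legendre polynomials. Write $\Phi$ for the vector of the $m=(L+1)^d-1$ nonconstant $P_\nu\in\mathcal P_L$.

In one variable, $P_j(x)^2\le\min\{2j+1,C(1-x^2)^{-1/2}\}$ (Szegő, 1975, Chapter 7). Hence, for $p\in\mathcal P_L$,
$$\|p\|_\infty\le(L+1)^d\|p\|,\qquad \|p\|_\infty\le(L+1)^{2d}\int|p|,\qquad \int|\Phi|^4\le Cm^2(\log m)^d.\tag{2}$$
Also $\|f-\Pi_Lf\|\le CL^{-s}$ for $f\in\mathcal F$ (Canuto and Quarteroni, 1982).

Let $K_L$ be the projection of $K$ onto $\mathcal P_L\otimes\mathcal P_L$. It is nonnegative definite, and for some $\varphi\in\mathcal P_L$,
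$$K_L(x,y)=\Phi(x)^\top\Lambda\Phi(y)+\varphi(x)+\varphi(y),\qquad \Lambda=\iint K(x,y)\Phi(x)\Phi(y)^\top\preceq I.\tag{3}$$
Put $\mathcal K(u)=\iint K(x,y)u(x)u(y)$ and $\omega(x)=e^{-|x|^2/(2h^2)}$.

**Lemma 2.**

*(a) The function $K-K_L$ and its first derivatives are bounded by $Ce^{-cL\log L}$.*

*(b) For a suitable $C_0$, all $u\in L_2$ and all $p\in\mathcal P_M$,*
$$\Big(\int u\omega p\Big)^2\le t_M\|p\|^2\mathcal K(u).$$
*In particular, $\mathcal K(p)\ge c\|p\|^2/t_M$, and $\Lambda$ is invertible.*

*(c) If $f_i\in\mathcal F$, $\Delta\ge CM^{-s}$, $p_i=\Pi_Mg_i$ and $M\le L\le\infty$, then $\sum_i\int(\Pi_Lg_i)\omega p_i\ge ck\Delta^2$.*

*Proof.* (a) Let $j$ be the largest entry of $(\nu,\nu')$. The function $P_\nu(x)P_{\nu'}(y)$ is orthogonal to the first $\lceil j/2\rceil$ terms of the exponential series for $K$. Its coefficient in $K$ is therefore at most $Ce^{-cj\log j}$ in absolute value. The number of such functions and their $C^1$ norms grow polynomially in $j$. Sum over $j>L$.

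(b) Expanding $e^{x\cdot y/h^2}$ gives
$$\mathcal K(u)=\sum_\nu\frac{(\int u\omega x^\nu)^2}{h^{2|\nu|_1}\nu!}.$$
The monomial coefficients of $p$ are at most $e^{CM}\|p\|$, by the explicit formula for Legendre polynomials. Apply Cauchy–Schwarz. Taking $u=p$ gives the second claim.

(c) We have $c\le\omega\le1$ and $\|\Pi_Lg_i-p_i\|\le\|g_i-p_i\|\le CM^{-s}$. So the $i$th term is at least $c\|g_i\|^2-CM^{-2s}$. ∎

### A.2 Proof of Proposition 2

We show first that the polynomial moments of the data cannot distinguish the two models. We then show that the remaining digits of the matrix add nothing.

In this subsection $G$ is the matrix in the proposition, and $G_L$ is its version with kernel $K_L$. Set
$$\tau=\max_j|a_j|^2,\quad M=\lceil q^{1/d}+\ell_N\rceil,\quad L=C_1M,\quad r=\lceil10/\delta\rceil,\quad\eta=1/(8r),$$
where the integer constant $C_1$ is chosen in Step 4. For large $N$,
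$$\kappa:=(2L+1)^{2d}\tau\le N^{-\delta/2},\qquad q,L,m\le\sqrt N,\qquad \log N\le CM\log M.$$
Call a quantity *negligible* if it is $O(N^{-a})$ for every $a$.

**Step 1: integration by parts.** Let $Z$ be uniform on a cube $[-1,1]^p$, with coordinates $Z_e$, and let $\Gamma(Z)$ be a smooth map into a Euclidean space. Assume that both dimensions, and the first two derivatives of $\Gamma$, are bounded by $N^{10}$. This holds in both applications below. Put
$$w_e=1-Z_e^2,\qquad\Gamma_e=\partial_e\Gamma,\qquad\mathcal A=\sum_ew_e\Gamma_e\Gamma_e^\top.$$

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that vanishes below $1/2$ and equals one on $[1,\infty)$. For $0<\sigma\le1$ let $\chi=\det\chi_0(\mathcal A/\sigma)$, and let $\mu$ be the image of $\chi\,dP$ under $\Gamma$. The law of $\Gamma$ exceeds $\mu$ by a measure of mass at most $P(\mathcal A\not\succeq\sigma I)$.

Given a vector $v$, set $V_e=w_e\langle\Gamma_e,\mathcal A^{-1}v\rangle$. Then $\sum_eV_e\Gamma_e=v$, and $V_e$ vanishes on the faces $Z_e=\pm1$. Integration by parts gives
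$$\|\partial_v\mu\|:=\sup_{\psi\text{ smooth},\,|\psi|\le1}\Big|\int\partial_v\psi\,d\mu\Big|\le E|\operatorname{div}(\chi V)|.\tag{4}$$
Since $\mathcal A\succeq\sigma I/2$ on the support of $\chi$, direct differentiation gives
$$|\nabla(\chi V)|\le N^{C}\sigma^{-2}|v|,\tag{5}$$
with an absolute exponent $C$. Finally, for a random vector $\xi$ independent of $\Gamma$, integrating along the translation gives
$$\mathrm{TV}(\Gamma,\Gamma+\xi)\le P(\mathcal A\not\succeq\sigma I)+E\|\partial_\xi\mu\|.\tag{6}$$

**Step 2: smoothness of the moments.** Let $\lambda_\nu=\sum_l\nu_l(\nu_l+1)$, and let $\Theta=(\lambda_\nu^{-1/2}P_\nu)$ be the rescaled vector $\Phi$. The bound $P_j^2\le2j+1$ gives
$$|\Theta(x)|^2\le CL^{2d-2}\log L.\tag{7}$$
For $u=z^\top\Theta$ and $w_l=1-x_l^2$, Legendre's differential equation gives
$$\sum_l\int w_l(\partial_lu)^2=|z|^2,\quad \int\{\partial_l(w_l\partial_lu)\}^2\le2L^2|z|^2,\quad\int w_lw_{l'}(\partial_l\partial_{l'}u)^2\le2L^2|z|^2.\tag{8}$$
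For $l=l'$, the last bound uses the identity $\int\{(wu')'\}^2=\int w^2u''^2+2\int wu'^2$.

Call $\mathcal I\subset\{1,\dots,N\}$ *good* if $\sum_{j\in\mathcal I}a_ja_j^\top\succeq\eta I$. Suppose that $\mathcal I$ is good and that the $X_j$, $j\in\mathcal I$, are uniform. Apply Step 1 to
$$\Gamma=S_{\mathcal I}=\sum_{j\in\mathcal I}a_j\Theta(X_j)^\top\in\mathbb R^{q\times m},\qquad\sigma=\eta/2.$$
We claim that $P(\mathcal A\not\succeq\sigma I)$ is negligible and that
$$\|\partial_v\mu\|\le CL|v|.\tag{9}$$

The coordinates are now $e=(j,l)$. Write $e\sim e'$ if they belong to the same observation, allowing $e=e'$. For such pairs put
$$\xi_{ee'}=\sqrt{w_e/w_{e'}}\,\partial_e(w_{e'}\Gamma_{e'}),\qquad\zeta_{ee'}=\sqrt{w_ew_{e'}}\,\partial_e\Gamma_{e'},\qquad\mathcal B=\sum_{e\sim e'}(\xi_{ee'}\xi_{ee'}^\top+\zeta_{ee'}\zeta_{ee'}^\top).$$
Evaluate the quadratic forms $\mathcal A$ and $\mathcal B$ at $U\in\mathbb R^{q\times m}$. Observation $j$ contributes nonnegative polynomials in $\mathcal P_{2L}$. By (8), their means are $|U^\top a_j|^2$ and at most $CL^2|U^\top a_j|^2$, respectively. By (2), the corresponding summands have operator norms at most $\kappa$ and $CL^2\kappa$. So, by (Q1), the event
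$$\mathcal G=\{\mathcal A\succeq\eta I/2,\ \mathcal B\preceq CL^2I\}$$
fails with negligible probability.

Two integrations by parts give
$$E\{\operatorname{div}(\chi V)\}^2=E\sum_{e,e'}\partial_e(\chi V_{e'})\,\partial_{e'}(\chi V_e).$$
By (5), the complement of $\mathcal G$ contributes a negligible multiple of $|v|^2$. On $\mathcal G$, almost surely $\chi=1$ and $\nabla\chi=0$. There the sum is at most $\sum_{e,e'}(w_e/w_{e'})(\partial_eV_{e'})^2$.

Let $U=\mathcal A^{-1}v$ and
$$z_e=\sqrt{w_e}\,(\partial_e\mathcal A)U=\sum_{e'\sim e}\sqrt{w_{e'}}\,\{\xi_{ee'}\langle\Gamma_{e'},U\rangle+\Gamma_{e'}\langle\zeta_{ee'},U\rangle\}.$$
Then
$$\sqrt{w_e/w_{e'}}\,\partial_eV_{e'}=1_{\{e\sim e'\}}\langle\xi_{ee'},U\rangle-\sqrt{w_{e'}}\,\langle\Gamma_{e'},\mathcal A^{-1}z_e\rangle.$$
The sum of the squares is at most $2\langle U,\mathcal BU\rangle+2\sum_e\langle z_e,\mathcal A^{-1}z_e\rangle$. Since $w_e|\Gamma_e|^2\le\kappa$ and $|\xi_{ee'}|^2\le CL^2\kappa$,
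$$\sum_e|z_e|^2\le C\kappa\{L^2\langle U,\mathcal AU\rangle+\langle U,\mathcal BU\rangle\}.$$
On $\mathcal G$ all these terms are at most $CL^2|v|^2$. With (4), this proves (9).

**Step 3: moment matching.** Let $S=S_{\{1,\dots,N\}}$, and assume that $f_j-1\perp\mathcal P_{rL}$ for all $j$. We show that the laws of $S$ in the two models differ by $O(1/N)$ in total variation.

An observation with density $f\ge1/2$ can be generated as follows. Give it color $0$ with probability $1/2$, and each of the colors $1,\dots,r$ with probability $1/(2r)$. Draw it from $2f-1$ if its color is $0$, and uniformly otherwise. By (Q1), the $r$ nonzero color classes are all good except with negligible probability. This remains true if one given index is omitted.

Replace $f_j$ by $1$, one index at a time. At step $j$, condition on the colors of the other observations and on the values of those with color $0$. Up to a translation and a negligible error, the sum of the other terms of $S$ has law $\mu_1*\dots*\mu_r$, where each factor satisfies (9).

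Let $v(x)=a_j\Theta(x)^\top$. Placing one derivative on each factor and using (7) gives
$$\|\partial_{v(x)}^r(\mu_1*\dots*\mu_r)\|\le(C\sqrt{\kappa\log L})^r\le N^{-r\delta/5}\le N^{-2}.$$
For smooth $|\psi|\le1$, expand $v\mapsto\int\psi(v+z)\,d(\mu_1*\dots*\mu_r)(z)$ at zero to order $r-1$, and evaluate at $v(x)$. The remainder is at most $N^{-2}$. The Taylor polynomial, as a function of $x$, lies in $\mathcal P_{rL}$, so its integral against $f_j-1$ vanishes.

Each replacement thus costs $O(N^{-2})$, and the total is $O(1/N)$. By (3), $G_L$ is a function of $S$, so the same bound holds for $G_L$.

**Step 4: the remaining digits.** It remains to show that $\mathrm{TV}(G,G_L)=O(1/N)$ in each model. Condition on the colors and on all observations outside the class $\mathcal I$ of color $1$, which we may assume is good. Define
$$\Xi(x)=\sum_{j\le N}a_jK(x,X_j),\qquad\Xi_L(x)=\sum_{j\le N}a_jK_L(x,X_j).$$
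By (3), $\Xi_L(x)$ equals $T\Theta(x)$ plus a term that is constant in $x$. Here
$$T=T_0+S_{\mathcal I}\tilde\Lambda,\qquad\tilde\Lambda_{\nu\nu'}=\sqrt{\lambda_\nu\lambda_{\nu'}}\,\Lambda_{\nu\nu'},$$
and $T_0$ is fixed by the conditioning.

We first bound the smallest singular value of $T$. Select $q$ columns with indices in $\{0,\dots,M\}^d\setminus\{0\}$. By Lemma 2(b), these columns of $\tilde\Lambda$ have smallest singular value at least $c/t_M$. Add independent $\mathcal N(0,N^{-6})$ variables to the entries of $S_{\mathcal I}$. By (6) and (9), this changes its law by $O(1/N)$.

Given $S_{\mathcal I}$, the selected $q\times q$ block of the perturbed $T$ has independent normal rows with covariance at least $cN^{-6}t_M^{-2}I$. Each row is at distance at least $cN^{-5}/t_M$ from the span of the others, except with probability $O(N^{-2})$. The smallest singular value is at least $q^{-1/2}$ times the least of these distances. So the unperturbed $T$ satisfies
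$$TT^\top\succeq\varrho^2I,\qquad\varrho=N^{-6}/t_M,\tag{10}$$
with probability $1-O(1/N)$.

Now apply Step 1 to $\Gamma=G$, viewed as a map from $(X_j)_{j\in\mathcal I}$ to symmetric matrices, and call the resulting matrix $\mathcal A_G$. For symmetric $H$,
$$\partial_{(j,l)}\langle H,G\rangle=2a_j^\top H\,\partial_l\Xi(X_j).$$
Replace $\Xi$ by $\Xi_L$ using Lemma 2(a). On $\mathcal G$ and (10) we get
$$\tfrac12\langle H,\mathcal A_GH\rangle^{1/2}\ge\langle HT,\mathcal A(HT)\rangle^{1/2}-CN^2e^{-cL\log L}|H|\ge\big(\sqrt{\eta/2}\,\varrho-CN^2e^{-cL\log L}\big)|H|.$$
We have $\log(1/\varrho)\le CM\log M$ with $C$ independent of $C_1$. For large $C_1$, therefore, $\mathcal A_G\succeq\sigma I$ with $\sigma=\eta\varrho^2/2$, except with probability $O(1/N)$.

Let $Z'$ be standard normal in the space of symmetric matrices. By (4)–(6), there is an absolute $C'$ such that $\epsilon=\sigma^2N^{-C'}$ satisfies $\mathrm{TV}(G,G+\epsilon Z')=O(1/N)$. The same argument, without the approximation error, gives $\mathrm{TV}(G_L,G_L+\epsilon Z')=O(1/N)$. Finally,
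$$\mathrm{TV}(G+\epsilon Z',G_L+\epsilon Z')\le\sup|G-G_L|/\epsilon\le CNe^{-cL\log L}/\epsilon.$$
Again $\log(1/\epsilon)\le CM\log M$ with $C$ independent of $C_1$, so the right side is at most $1/N$ for large $C_1$. Average over the conditioning and combine with Step 3. ∎

### A.3 Proof of Proposition 3

Take $L=C_1M$, with a constant $C_1=C_1(d,h)$. The function $\log\det(I+\cdot)$ is 1-Lipschitz in trace norm on nonnegative definite matrices. By Lemma 2(a), replacing $K$ by $K_L$ changes $W_M$ by at most $Cnt_Mk^2e^{-cL\log L}$. This is at most $1/k$ for large $C_1$.

The assumptions, with $s>d$ and $k\le n^3$, give
$$k\to\infty,\qquad m\le Cc_*^dk,\qquad m^5=o(n^2k),\qquad m(\log m)^d\le n.\tag{11}$$
The constants $c,C$ below do not depend on $c_*$ or $C_*$, provided these are sufficiently small and large, respectively.

Put $\Psi=\Phi-\int\Phi\bar f$ and $\gamma_i=\int\Phi g_i$, so that $|\gamma_i|\le\|g_i\|$. Define
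$$y_i=n^{-1/2}\sum_j\Psi(X_{ij}),\qquad Y=(t_M\Lambda)^{-1}+\sum_iy_iy_i^\top,\qquad Y_i=Y-y_iy_i^\top,\qquad F=\log\det Y.$$
With $\bar y=k^{-1}\sum_iy_i$, equation (3) and Sylvester's identity give
$$W_M=\log\det(t_M\Lambda)+F+\log(1-k\bar y^\top Y^{-1}\bar y)+O(1/k).\tag{12}$$
For $u\in[0,1]$, let $P_u$ be the law under which, independently for each $i$, the whole $i$th sample is drawn from $f_i$ with probability $u$ and from $\bar f$ otherwise. We compare $F$ under $P_1$ and $P_0$.

**Step 1: the smallest eigenvalue.** Let $\mathcal E_i=\{Y_i\succeq ckI\}$. We claim that
$$P_u(\mathcal E_i^c)\le\exp(-ck^{1/5}).\tag{13}$$
Condition on which density generates each sample. For a unit vector $z$, the variable $\xi=z^\top y_j$ has variance in $[1/R,R]$. By (2), its fourth central moment is at most $C(1+m^2/n)$. Let $\xi'$ be an independent copy, and let $\Upsilon$ be a large constant multiple of $1+m^2/n$. Then
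$$4E\min(\xi^2,\Upsilon)\ge E\min\{(\xi-\xi')^2,\Upsilon\}\ge\frac2R-\frac{E(\xi-\xi')^4}{\Upsilon}\ge\frac1R.$$
Write $\min(\xi^2,\Upsilon)=\int_0^\Upsilon1_{\{\xi^2>t\}}\,dt$ and apply (Q3). With probability at least $1-e^{-ck/\Upsilon^2}$, simultaneously for all unit $z$,
$$\sum_{j\ne i}(z^\top y_j)^2\ge\frac k{8R}-C\Upsilon\sqrt{km}.$$
By (11), $\Upsilon^2m\le(Cc_*^d+o(1))k$ and $k/\Upsilon^2\ge ck^{1/5}$. This proves (13).

We always have $Y_i\succeq I/t_M$ and $|y_i|^2\le Cnm^2$. Hence $\log(1+y_i^\top Y_i^{-1}y_i)\le CM\log M\le Ck^2$. The events $\mathcal E_i^c$ therefore contribute $O(1/k)$ in total to the sums in Steps 3 and 4.

**Step 2: one quadratic form.** Condition on all samples except the $i$th, and assume $\mathcal E_i$. Let $Q_i^1$ and $Q_i^0$ denote $Q_i=y_i^\top Y_i^{-1}y_i$ when sample $i$ comes from $f_i$ and from $\bar f$, respectively. Put
$$a_i=\int\Psi^\top Y_i^{-1}\Psi\,\bar f,\qquad b_i=\int\Psi^\top Y_i^{-1}\Psi\,g_i,\qquad x_i=n\gamma_i^\top Y_i^{-1}\gamma_i,\qquad\bar x_i=\min(x_i,1).$$
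Then
$$EQ_i^0=a_i,\qquad EQ_i^1=a_i+b_i+(1-1/n)x_i\ge x_i.$$
Both $a_i$ and $a_i+b_i$ lie in $[0,Cm/k]\subset[0,1]$. By (2), $b_i^2\le Cm^2(\log m)^d\|g_i\|^2/k^2$.

Under $f_i$, write $y_i=\sqrt n\gamma_i+\zeta$. The term of $Q_i^1$ that is linear in $\zeta$ has variance at most $Cn|Y_i^{-1}\gamma_i|^2\le Cx_i/k$. Splitting the quadratic term into its diagonal and off-diagonal sums gives
$$\operatorname{Var}(\zeta^\top Y_i^{-1}\zeta)\le Ck^{-2}\{m^2(\log m)^d/n+m\}\le Cm/k^2.$$
Consequently,
$$\frac{\operatorname{Var}Q_i^1}{1+EQ_i^1}\le C\Big(\frac{\bar x_i}k+\frac m{k^2}\Big),\qquad\operatorname{Var}Q_i^0\le\frac{Cm}{k^2}.\tag{14}$$

For any $Q\ge0$ with mean $\bar Q$, put $D_Q=\operatorname{Var}Q/(1+\bar Q)$. Then
$$E\log(1+Q)\ge\log(1+\bar Q)-D_Q,\quad\operatorname{Var}\log(1+Q)\le D_Q,\quad E\frac Q{1+Q}\ge\frac{\bar Q}{1+\bar Q}-D_Q.\tag{15}$$
These follow by taking $z=(1+Q)/(1+\bar Q)$ in $\log z\ge1-1/z=(z-1)-(z-1)^2/z$ and in $(\log z)^2\le(z-1)^2/z$.

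**Step 3: the mean.** Since $F=\log\det Y_i+\log(1+Q_i)$,
$$\frac d{du}E_uF=\sum_iE_u\{\log(1+Q_i^1)-\log(1+Q_i^0)\}.$$
On $\mathcal E_i$ we have $\log(1+EQ_i^1)\ge\log(1+a_i+b_i)+\log(1+x_i/4)$. By (14), (15) and Jensen's inequality for $Q_i^0$, the conditional expectation of the $i$th term is at least
$$c\bar x_i+\frac{b_i}{1+a_i}-b_i^2-\frac{Cm}{k^2}.\tag{16}$$

The terms linear in $b_i$ nearly cancel. For $\Omega\succeq0$ define
$$J_i(\Omega)=\frac{\int\Psi^\top\Omega\Psi\,g_i}{1+\int\Psi^\top\Omega\Psi\,\bar f}.$$
Since $|g_i|\le R^2\bar f$ and $\int\Psi\Psi^\top\bar f\preceq RI$, the function $J_i$ is bounded and is Lipschitz in trace norm, with constants depending only on $R$. We have $b_i/(1+a_i)=J_i(Y_i^{-1})$. Moreover $\sum_iJ_i(Y^{-1})=0$, because $\sum_ig_i=0$. On $\mathcal E_i$,
$$\operatorname{tr}(Y_i^{-1}-Y^{-1})=\frac{|Y_i^{-1}y_i|^2}{1+Q_i}\le\frac Ck\min(1,Q_i),$$
whose conditional mean is at most $C(\bar x_i/k+m/k^2)$. Summing (16) therefore gives, for large $k$,
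$$\frac d{du}E_uF\ge cE_u\sum_i\bar x_i-\frac{Cm}k-\frac{Cm^2(\log m)^d\Delta^2}k.\tag{17}$$

To bound the first term, put $p_i=\Pi_Mg_i$ and $v_i=\int\Phi\,\omega p_i$. Then $|v_i|\le\|g_i\|$. Lemma 2(b) gives $v_i^\top\Lambda^{-1}v_i\le t_M\|g_i\|^2$, and Lemma 2(c) gives $\sum_i\gamma_i^\top v_i\ge ck\Delta^2$. Hence
$$E_u\sum_iv_i^\top Yv_i\le Ck^2\Delta^2(1+n\Delta^2).$$
Use $Y_i^{-1}\succeq Y^{-1}$, Cauchy–Schwarz and Markov's inequality. With probability at least $1/2$,
$$\sum_ix_i\ge n\frac{(\sum_i\gamma_i^\top v_i)^2}{\sum_iv_i^\top Yv_i}\ge c\min(1,n\Delta^2).$$
Also $\sum_i\bar x_i\ge\min(1,\sum_ix_i)$.

The last term of (17) is at most $Cc_*^d$ by assumption, and at most $Cc_*^dn\Delta^2$ by (11). Integrating over $u$, we obtain for small $c_*$
$$E_1F-E_0F\ge c\min(1,n\Delta^2)-Cm/k.\tag{18}$$

**Step 4: fluctuations.** We have $\sum_iQ_i/(1+Q_i)=\sum_iy_i^\top Y^{-1}y_i\le m$. With (14) and the third inequality of (15), this gives $E_1\sum_i\bar x_i\le Cm$. The Efron–Stein inequality, (14) and the second inequality of (15) then give
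$$\operatorname{Var}_0F+\operatorname{Var}_1F\le Cm/k.$$
Under both $P_0$ and $P_1$, $\bar y$ has mean zero and $E\,k|\bar y|^2\le Cm$. By (13), the third term of (12) is $O_P(m/k)$. So, for $u=0,1$,
$$W_M=\log\det(t_M\Lambda)+E_uF+O_P(\sqrt{m/k}),$$
uniformly under the stated assumptions.

By (Q2), each permuted sample has law within $C\Delta\le Cc_*$ of $P_0$ in total variation. Finally, $M^{4s+d}\le n^2k$ and $\Delta\ge C_*M^{-s}$ imply
$$\sqrt{m/k}\le C\min(c_*^{d/2},\,C_*^{-2}n\Delta^2).$$
The gap (18) thus exceeds any prescribed multiple of $\sqrt{m/k}$ once $c_*$ is small and $C_*$ is large. A union bound over the $B+1$ statistics completes the proof. ∎

### A.4 Proof of Proposition 1

All lower bounds use the uniform null. The alternatives have $f_i=1$ for $i>k/2$ and $\|f_i-1\|=\rho$ for $i\le k/2$. Since $\Delta^2=k^{-2}\sum_{i<i'}\|f_i-f_{i'}\|^2$, they satisfy $\Delta^2\ge2\rho^2/9$.

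**Lower bound in (iii).** This is Ingster's construction. Let $M=\lceil(n^2k)^{1/(4s+d)}\rceil$. Take $M^d$ orthonormal functions $\varphi_j$ with disjoint supports, obtained by rescaling one smooth bump of mean zero. For $i\le k/2$ let $f_i=1+\epsilon\sum_j\pm\varphi_j$, with independent signs and $\epsilon=c_1M^{-s-d/2}$.

For small $c_1$ these densities lie in $\mathcal F$, and $\rho=c_1M^{-s}$. The likelihood ratio of the mixture has second moment at most $\exp(kM^dn^2\epsilon^4/2)\le\exp(c_1^4/2)$. For small $c_1$, its total variation distance from the null is less than $\beta-\alpha$.

**Lower bound in (ii).** If $k\ge n^{d/(2s)}$, then $k^{-s/d}\le(n^2k)^{-s/(4s+d)}$ and the previous bound suffices. Suppose that $k<n^{d/(2s)}$.

For any $J\ge1$, the span of $\cos(\pi jx_1)$, $0\le j\le J+1$, contains a nonzero $g\perp\mathcal P_J$, because only $J+1$ linear constraints are involved. It satisfies $\|g\|_{H^s}\le CJ^s\|g\|$ and $\|g\|_\infty\le C\sqrt J\|g\|$. After scaling,
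$$1+g\in\mathcal F,\qquad|g|\le1/2,\qquad g\perp\mathcal P_J,\qquad\|g\|=cJ^{-s}.\tag{19}$$

Let $E_b$ be the $N\times k$ membership matrix of the $b$th partition, divided by $\sqrt n$. Let the columns of $O$ be an orthonormal basis of the contrasts in $\mathbb R^k$, and put
$$\tilde A=[N^{-1/2}\mathbf 1,\ E_0O,\ \dots,\ E_BO].$$
Groups from two different partitions intersect in a hypergeometric number of points, with mean $n/k$ and variance at most $n/k$. Hence $E|\tilde A^\top\tilde A-I|^2\le Ck/n\to0$.

With probability tending to one, $A=\tilde A(\tilde A^\top\tilde A)^{-1/2}$ therefore has $q\le(B+1)k$ orthonormal columns and squared row norms at most $2(B+1)/n$. It satisfies the condition of Proposition 2 with $\delta=(1-d/s)/2$. Given the permutations, every $G^{(b)}$ is a function of $A^\top[K(X_j,X_{j'})]A$.

Take $f_i=1+g$ for $i\le k/2$, with $J=\lceil C(k^{1/d}+\ell_n)\rceil$ in (19). By Proposition 2, every level-$\alpha$ matrix distance test has power at most $\alpha+o(1)$.

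**Lower bound in (i).** The preceding bound covers $k\le\ell_n^d$, so assume $k>\ell_n^d$. Let $L=\lceil C\ell_n\rceil$ with $C$ large, and use (19) with $J=2L$. Put $\phi=\Lambda^{1/2}\Phi$, which is bounded by a constant by (3) and Lemma 2(a). Define
$$U_b=\frac1{n\sqrt k}\sum\phi(X_j)^\top\phi(X_{j'}),$$
where the sum runs over $j\ne j'$ in the same group of partition $b$. The terms $\varphi$ in (3) contribute equally to all partitions. So the trace test depends only on the signs of $U_0-U_b+o(1)$.

Every $\phi(X_j)$ has mean zero and covariance $\Lambda$. Given the permutations, replace these vectors one at a time by independent $\mathcal N(0,\Lambda)$ vectors. Each $U_b$ is affine in the vector being replaced. The increment has third absolute moment $O(N^{-3/2})$, because the sum of the other vectors in the group has fourth moment $O(n^2)$. Expectations of fixed smooth functions of $(U_0,\dots,U_B)$ with bounded derivatives thus change by $O(N^{-1/2})$ in total.

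In the normal model the $U_b$ are exchangeable, so the permutation test has level $\alpha$. Except with probability $2/k$, at least half of the within-group pairs of partition $0$ are separated by partition $b$. In that case $U_0-U_b$ has conditional variance at least $c|\Lambda|^2\ge c$. By (Q5),
$$P(|U_0-U_b|\le\epsilon)\le C\sqrt\epsilon+2/k.$$
Smooth the rejection indicator at scale $\epsilon$, let $n\to\infty$, and then let $\epsilon\to0$. The power is at most $\alpha+o(1)$.

**Upper bound in (i).** Let $\bar U_b$ be the average of $K$ over distinct within-group pairs of partition $b$. Changing one observation, or exchanging two labels, changes it by $O(1/N)$. By (Q4), $\operatorname{Var}\bar U_b=O(1/N)$. For $b\ge1$,
$$E\bar U_0-E\bar U_b=\frac1k\sum_i\mathcal K(g_i)+O(1/N).$$
Choose $M=\lfloor c\ell_n\rfloor$ with $t_M\le n^{1/4}$. If $\Delta\ge CM^{-s}$, then Lemma 2(b,c) and Cauchy–Schwarz bound the first term below by $c\Delta^2/t_M\gg N^{-1/2}$. Hence the trace has $p$-value $1/(B+1)$ with probability tending to one whenever $\Delta\ge C\ell_n^{-s}$.

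**Upper bound in (ii).** Let $\Delta\ge C'\max(\ell_n,M_0)^{-s}$ with $C'$ large. This threshold has the order claimed in (ii). If $\Delta\ge C'\ell_n^{-s}$, the trace component of Algorithm 1 rejects with probability tending to one. Otherwise $M_0>\ell_n$ and $\Delta\le c_*$, and there are two cases.

- If $M_0^d(\log M_0)^d\Delta^2\le1$, Proposition 3 applies with $M=M_0$.
- If not, then $\Delta\ge C'M_1^{-s}$ for large $n$, because $\theta s>d/2$. This forces $M_1>\ell_n$. Since $2\theta<1$, we also have $M_1^{2d}(\log M_1)^d\Delta^2\le M_0^d\le c_*^dk$. So Proposition 3 applies with $M=M_1$.

In each case some $p$-value equals $1/(B+1)\le\alpha/3$ with probability at least $\beta$.

**Upper bound in (iii).** Let $L=\lceil(n^2k)^{1/(4s+d)}\rceil$, and use the permutation test of $\sum_i\sum_{j\ne j'}\Phi(X_{ij})^\top\Phi(X_{ij'})$. In the notation of A.3, replacing $\Phi$ by $\Psi$ changes the statistic by a permutation-invariant amount.

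The resulting statistic has mean $n(n-1)\sum_i|\gamma_i|^2$, which is at least $cn^2k\Delta^2$ when $\Delta\ge CL^{-s}$. Its variance is at most $C(kn^2m+kn^3\Delta^2)$. Under $P_0$ it has mean zero and variance at most $Ckn^2m$. Chebyshev's inequality and (Q2) give power $\beta$ at level $\alpha/2$ for $CL^{-s}\le\Delta\le c$. The trace test at level $\alpha/2$ covers $\Delta>c$.

The last assertion of the proposition follows by comparing (ii) with (iii). ∎

### A.5 Results quoted in the proofs

**(Q1)** (Tropp, 2012, Theorem 1.1.) Let $\Sigma$ be a sum of independent nonnegative definite $p\times p$ matrices of operator norm at most $\kappa$. If $E\Sigma\succeq aI$, then $P(\Sigma\not\succeq aI/2)\le pe^{-a/(8\kappa)}$. If $E\Sigma\preceq aI$, then $P(\Sigma\not\preceq6aI)\le p\,2^{-6a/\kappa}$.

**(Q2)** (Han and Niles-Weed, 2024, Sections 1.2 and 4.) Permute uniformly $N$ independent observations whose densities $f_j$ have average $\bar f$. Let $1=\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $[N^{-1}\int f_jf_{j'}/\bar f]$. The $\chi^2$ divergence of the resulting law from $\bar f^{\otimes N}$ is at most $\prod_{j\ge2}(1-\lambda_j)^{-1}-1$.

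In our setting $\sum_{j\ge2}\lambda_j=k^{-1}\sum_i\int g_i^2/\bar f\le R\Delta^2$. So the total variation distance is at most $C\Delta$.

**(Q3)** (Symmetrization, the Vapnik–Chervonenkis bound and bounded differences; Boucheron et al., 2013, Chapters 6 and 13.) Let $y_1,\dots,y_k$ be independent in $\mathbb R^m$. With probability at least $1-e^{-2x^2/k}$, every half-space $\mathcal H$ satisfies
$$\Big|\sum_j\{1_{\mathcal H}(y_j)-P(y_j\in\mathcal H)\}\Big|\le C\sqrt{km}+x.$$

**(Q4)** (McDiarmid, 1989.) A function of $N$ independent variables that changes by at most $a$ when one variable changes has variance at most $CNa^2$. The same holds for a function of a uniform permutation of $N$ points that changes by at most $a$ under a transposition.

**(Q5)** (Carbery and Wright, 2001.) A nonzero polynomial $Q$ of degree two in independent standard normal variables satisfies $P\{|Q|\le\epsilon(EQ^2)^{1/2}\}\le C\sqrt\epsilon$, with $C$ absolute.

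## References

Balasubramanian, K., Li, T. and Yuan, M. (2021). On the optimality of kernel-embedding based goodness-of-fit tests. *J. Mach. Learn. Res.* 22.

Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. *Bernoulli* 22.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Canuto, C. and Quarteroni, A. (1982). Approximation results for orthogonal polynomials in Sobolev spaces. *Math. Comp.* 38.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.

Gretton, A., Borgwardt, K., Rasch, M., Schölkopf, B. and Smola, A. (2012). A kernel two-sample test. *J. Mach. Learn. Res.* 13.

Hagrass, O. and Sriperumbudur, B. (2026). Regularization vs. convolution in kernel-based hypothesis testing. arXiv:2611.06778.

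Hagrass, O., Sriperumbudur, B. and Li, B. (2024). Spectral regularized kernel two-sample tests. *Ann. Statist.* 52.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Ingster, Yu. I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory Probab. Appl.* 31.

Kim, I. (2021). Comparing a large number of multivariate distributions. *Bernoulli* 27. arXiv:1904.05741.

Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.* 2015.

Li, T. and Yuan, M. (2024). On the optimality of Gaussian kernel based nonparametric tests against smooth alternatives. *J. Mach. Learn. Res.* 25.

Liu, M., Shang, Z. and Cheng, G. (2018). Nonparametric testing under random projection. arXiv:1802.06308.

Markatou, M. and Saraceno, G. (2024). A unified framework for multivariate two-sample and $k$-sample kernel-based quadratic distance goodness-of-fit tests. arXiv:2407.16374.

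McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics.* Cambridge University Press.

Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.* 171.

Onatski, A., Moreira, M. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* 41.

Santoro, L. and Panaretos, V. (2025). Likelihood ratio tests by kernel Gaussian embedding. arXiv:2508.07982.

Schrab, A., Kim, I., Albert, M., Laurent, B., Guedj, B. and Gretton, A. (2023). MMD aggregated two-sample test. *J. Mach. Learn. Res.* 24.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Wilks, S. S. (1932). Certain generalizations in the analysis of variance. *Biometrika* 24.

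Zhan, D. and Hart, J. (2014). Testing equality of a large number of densities. *Biometrika* 101.
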